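# The Complexity of Speedup Learning without a Helpful Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Speedup learning turns solved problems into an efficient problem solver. Tadepalli and Natarajan (1996) proved that macro-operators can be learned in polynomial time if the learner is told the order of the subgoals and the teacher follows a single macro table. They left open what happens without either assumption. We answer both questions. When the order is unknown, learning is polynomially equivalent to PAC learning of decision trees, and in particular is possible in quasi-polynomial time. When the teacher's solutions are arbitrary, we determine the tradeoff between learning effort and solution quality. In reversible serially decomposable domains with $n$ binary features, learning to come within a factor $s$ of the teacher's solution length takes time $2^{\Theta(n/\log s)}$, for $2\le s\le 2^{\sqrt n/3}$. The lower bound is unconditional. It holds even if the teacher gives only shortest solutions and the domain has a macro table of polynomial size.

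## 1. Introduction

Most positive results on learning to solve problems rely on a helpful teacher. A problem usually has many solutions, and the teacher is expected to choose among them by one fixed method that the learner can represent. The solutions available in practice often come from a search program, from several people, or from reversing a random scramble. A theory of speedup learning should say how much can be learned from these.

Consider Rubik's Cube. An instructor who places the pieces one at a time, using a fixed stock of maneuvers, is easy to learn from. Such a method is a *macro table*, and Korf (1985) showed that macro tables owe their existence to a property of the domain called *serial decomposability*. Tadepalli and Natarajan (1996) proved that their Serial Parsing algorithm learns the table in polynomial time, given the order in which the pieces are placed. A student who is not told the order has a harder task, since he cannot see where one maneuver ends and the next begins. A student who is shown only shortest solutions may see no reusable maneuvers at all.

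Tadepalli and Natarajan raised both difficulties. They asked whether the ordering can be learned along with the table. They called the second difficulty the *multiple image problem*, and asked how a learner should trade efficiency against solution quality in its presence. We prove the following.

* **Unknown ordering.** Macro tables with an unknown ordering are learnable in polynomial time if and only if decision trees are. This holds whether the learner must reproduce the teacher's solutions or may give any solutions. If it must output an ordering and a nonredundant table that reproduce the teacher's solutions, the problem is NP-hard.
* **Arbitrary solutions.** In reversible serially decomposable domains with $n$ binary features, time about $2^{n/\log s}$ suffices to learn solutions at most $s$ times as long as those of any teacher. About $2^{n/(4\log s)}$ examples and operator calls are necessary. Solutions of polynomial length thus cost $2^{\Theta(n/\log n)}$, and solutions of unrestricted length cost $2^{\Theta(\sqrt n)}$.

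The hard domains of the second result can be learned from $O(n)$ examples when the teacher uses a macro table. An optimal teacher can therefore be almost exponentially less useful than a suboptimal one.

Section 2 gives the definitions. Section 3 treats unknown orderings, and Section 4 treats arbitrary solutions. Section 5 relates the results and techniques to earlier work. Section 6 lists the remaining questions, and Section 7 concludes.

## 2. Preliminaries

A *state* is a vector $x=\langle x^1,\dots,x^n\rangle$ of $n$ features, each with at most $v$ values. A *domain* consists of a goal state $g$ and $k$ *operators*, each a function defined on all states. We also write $g$ for the goal value of any one feature. A *solution* of $x$ is an operator sequence that takes $x$ to $g$. Unless we say otherwise, operators are *opaque*: they can be called on any state at unit cost, but cannot be inspected. Logarithms are to base 2.

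A domain is *serially decomposable* for an ordering of the features if the effect of every operator on a feature depends only on that feature and the earlier ones. It is *totally decomposable* if the effect depends on that feature alone. It is *reversible* if, whenever $o(x)\ne x$, some operator takes $o(x)$ back to $x$. Rubik's Cube and Eight Puzzle are reversible and serially decomposable.

Number the features according to the ordering. A state is *$i$-solved* if features $1,\dots,i$ have their goal values. It *belongs to cell* $(i,j)$ if it is $(i-1)$-solved and feature $i$ has value $j$. A *macro table* assigns to each cell an operator sequence $M_{j,i}$ that takes the solvable states of the cell to $i$-solved states. It is *nonredundant* if no strict prefix of any $M_{j,i}$ does so. The table solves a problem by applying, for $i=1,\dots,n$, the macro of the current state's cell $(i,j)$.

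**Definition 1** *A teacher is a distribution over examples $\langle x,\sigma\rangle$, where $\sigma$ is a solution of $x$ of length at most $L$. The teacher is optimal if $\sigma$ is always a shortest solution. It is a macro teacher if all its solutions are produced by one nonredundant table, under an ordering for which the domain is serially decomposable.*

**Definition 2** *A learner receives $g,n,v,k,L,\epsilon,\delta$, draws examples, calls operators, and outputs a problem solver $f$, which may also call operators. The learner*

1. *imitates the teacher if, with probability at least $1-\delta$, $f$ satisfies $f(x)=\sigma$ on a fresh example with probability at least $1-\epsilon$;*
2. *solves with stretch $s$ if the same holds for the condition that $f(x)$ is a solution of $x$ of length at most $s|\sigma|$; and*
3. *solves if the same holds for the condition that $f(x)$ is a solution of $x$.*

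*The learner is polynomial if both it and $f$ run in time polynomial in $n,v,k,L,1/\epsilon,1/\delta$.*

Imitation is the criterion of Tadepalli and Natarajan, except that we let the sample size depend on $L$. The learner is not told an ordering unless we say so.

Any ordering determines a *parse* of an example. Let $x_0,\dots,x_{|\sigma|}$ be the states visited, and let $p_i$ be the first time at which the state is $i$-solved, so that $p_0=0$. The parse assigns the segment of $\sigma$ between $p_{i-1}$ and $p_i$ to the cell $(i,x^i_{p_{i-1}})$. A *conflict* occurs when two examples assign different segments to one cell. The following lemma restates the reasoning behind Serial Parsing.

**Lemma 1** *Fix an ordering for which the domain is serially decomposable.*

1. *If a nonredundant table produces the solution $\sigma$, then the segments of $\sigma$ are the macros applied, and $\sigma$ visits $g$ only at its end.*
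2. *Suppose that every state is solvable. If a set of examples has no conflict, and each visits $g$ only at its end, then one nonredundant table produces them all.*

**Proof:** An operator sequence has the same effect on features $1,\dots,i$ in all states of cell $(i,j)$. So it is a nonredundant macro for the cell exactly when, started from any one solvable state of the cell, it reaches an $i$-solved state at its end and not before. Part 1 follows by induction on $i$. For Part 2, enter the segments in their cells. Fill each remaining cell by solving one of its states and cutting the solution at the first $i$-solved state. $\square$

*PAC learning of decision trees* means learning Boolean trees with $m$ leaves on $d$ variables from random examples, under any distribution, with any efficiently evaluable hypothesis. Ehrenfeucht and Haussler (1989) showed that time $d^{O(\log m)}\,\mathrm{poly}(1/\epsilon,1/\delta)$ suffices.

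## 3. Learning with an unknown feature ordering

In this section we reduce the learning of macro tables to the learning of decision trees, and conversely. We then consider learners that must output an ordering.

### 3.1 From macro tables to decision trees

Our learner does not search for the ordering. It predicts the teacher's next operator from the *history* $x_0,\dots,x_t$. The history is encoded by the Boolean variables "$x_q^i=j$", which can be computed without knowing the ordering.

**Lemma 2** *Fix a macro teacher and a time $t<L$. On the teacher's solutions of length greater than $t$, the $(t+1)$-st operator is computed from the history by a decision tree with at most $3n^2vL$ leaves.*

**Proof:** Number the features in the teacher's ordering. Say that a history has *type* $(i,j,p)$ if the next operator belongs to the macro $M_{j,i}$, begun at time $p\le t$. There are at most $nvL$ types, and the type determines the next operator. By serial decomposability and Lemma 1, a history of type $(i,j,p)$ has these properties:

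(a) The type determines features $1,\dots,i$ of the states $x_p,\dots,x_t$.

(b) The first $(i-1)$-solved state is $x_p$, and $x_p^i=j$.

(c) No state of the history is $i$-solved.

We show by induction that, for any set of histories with at most $K$ types, $K\ge2$, some tree with at most $(2n+1)(K-1)$ leaves identifies the type. A set with one type needs one leaf, so suppose that exactly $K$ types occur.

Let $\theta_1=(i_1,j_1,q_1)$ be a type with the latest starting time, and call the other types *old*. Let $\theta_2=(i_2,j_2,q_2)$ be an old type with the latest starting time, so that $q_2\le q_1$. Let $m$ be the least feature index of an old type. By (a), every old type determines features $1,\dots,m$ at times $q_1$ and $q_2$. Call these at most $2n$ values its *pattern*.

*Case 1: two old types have different patterns.* Test a variable on which they differ. This divides the old types into nonempty groups of sizes $K'$ and $K''$, with $K'+K''=K-1$. Only $\theta_1$ can occur on both branches. The branches thus have at most $K'+1$ and $K''+1$ types, both fewer than $K$. By induction they need at most $(2n+1)(K'+K'')$ leaves in all.

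*Case 2: all old types have the same pattern.* Applying (c) to an old type of index $m$ shows that neither $x_{q_1}$ nor $x_{q_2}$ is $m$-solved in this pattern. Applying (b) to $\theta_2$ then gives $i_2=m$. So the pattern also says that $x_{q_2}$ is $(m-1)$-solved and $x_{q_2}^m=j_2$.

Suppose that a history of type $\theta_1$ matches the pattern. Since $x_{q_2}$ is $(m-1)$-solved, (c) gives $i_1\ge m$. Since $x_{q_1}$ is not $m$-solved, (b) gives $i_1\le m$. Hence $i_1=m$, and (b) gives $q_1\le q_2$. Thus $q_1=q_2$ and $j_1=j_2$, contradicting $\theta_1\ne\theta_2$.

A chain of at most $2n$ tests against the pattern therefore separates $\theta_1$ from the old types. It adds at most $2n$ leaves to the tree for the remaining $K-1$ types, which completes the induction. $\square$

### 3.2 From decision trees to macro tables

For the converse we need a single domain in which the choice of ordering and table can encode any tree. Define $D_{d,m}$ as follows. It has a feature $\phi=(\alpha,\beta,\gamma,e)$ for all $1\le\alpha\le\beta<\gamma\le m$ and $1\le e\le d$. This feature stands for a possible node that tests variable $e$ and has leaves $\alpha,\dots,\beta$ on its 0-branch and $\beta+1,\dots,\gamma$ on its 1-branch. For a *stage* $t\in\{1,\dots,m\}$ and a bit $\xi$, let

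$$
\mathrm{val}_\phi(t,\xi)=\begin{cases} g & \text{if } \xi=0 \text{ and } \alpha\le t\le\beta,\\ g & \text{if } \xi=1 \text{ and } \beta<t\le\gamma,\\ g & \text{if } t>\gamma,\\ (t,\xi) & \text{otherwise.}\end{cases}
$$

There is one more feature, the *clock*, with values $1,\dots,m$ and $g$.

For $t<m$, the operator $\mathrm{tick}_t$ changes $\mathrm{val}_\phi(t,\xi)$ to $\mathrm{val}_\phi(t+1,\xi)$ in each feature $\phi$, changes clock value $t$ to $t+1$, and fixes all other values. This is well defined, since $\mathrm{val}_\phi(t,0)=\mathrm{val}_\phi(t,1)$ only when $t>\gamma$, and then both images are $g$. Two more operators, $\mathrm{stop}_0$ and $\mathrm{stop}_1$, take every state to $g$. The domain is totally decomposable and has a description of polynomial size.

For $u\in\{0,1\}^d$, let $x(u)$ be the state with clock value 1 in which each $\phi=(\alpha,\beta,\gamma,e)$ has the value $\mathrm{val}_\phi(1,u_e)$.

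**Lemma 3** *For every decision tree $T$ with at most $m$ leaves on $d$ variables, there are an ordering and a nonredundant table that solve every $x(u)$ by $\mathrm{tick}_1\cdots\mathrm{tick}_{m-1}\,\mathrm{stop}_{T(u)}$.*

**Proof:** Split leaves until there are exactly $m$, and number them from left to right, with 0-branches on the left. Each node spans an interval of leaves, and each internal node corresponds to a distinct feature. Order these features first, in preorder, as $\phi_1,\phi_2,\dots$. Put the clock next and the other features last. By Lemma 1, it suffices to show that there is no conflict.

Let $u$ reach leaf $\lambda$. The solution passes through stages $1,\dots,m$ and then reaches $g$. Let $U_i$ be the set of stages at which the state is $i$-solved. The internal nodes with $\alpha\le\lambda$ form an initial segment $\phi_1,\dots,\phi_I$ of the preorder. We claim that for $i\le I$, the set $U_i$ is the interval of $\nu_i$, the highest node on the path to $\lambda$ that is not among $\phi_1,\dots,\phi_i$.

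The claim holds for $i=0$. If $\phi_i$ is on the path, then it is $\nu_{i-1}$. Within its own interval, it has its goal value exactly on the interval of the child chosen by $u$. If $\phi_i$ is off the path, then it is neither above nor below $\nu_{i-1}$, since the latter has not yet been listed. Its interval therefore lies to the left of $U_{i-1}$, and it has its goal value throughout $U_{i-1}$. This proves the claim.

In particular $U_I=\{\lambda\}$. The next feature is either the clock or a node with $\alpha>\lambda$. It does not have its goal value at stage $\lambda$, so $U_{I+1}$ is empty. The nonempty segments are consequently of two kinds:

* A node with value $(\alpha,1)$ receives $\mathrm{tick}_\alpha\cdots\mathrm{tick}_\beta$.
* A node with value $(\lambda,\xi)$, where $\lambda<\alpha$, or the clock with value $\lambda$, receives $\mathrm{tick}_\lambda\cdots\mathrm{tick}_{m-1}$ followed by the stop operator for the label of leaf $\lambda$.

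The two kinds occupy different cells, and in each the cell determines the segment. $\square$

The domain $D_{d,m}$ is trivial to solve, so Lemma 3 only makes imitation hard. To make solving hard, we add a *lock*.

The lock has $r$ *registers* with values in $\{g,0,1\}$, followed by $r$ *bolts* with values in $\{g,0,1,\mathrm{jammed}\}$. It depends on a uniformly random function $H:\{0,1\}^r\to\{0,1\}^r$ and a uniformly random password $y^*\in\{0,1\}^r$. Its operator $\mathrm{submit}$ acts as follows.

* If the registers spell $y^*$, every bolt becomes $g$.
* If they spell another $y\in\{0,1\}^r$, each bolt that holds a bit becomes $g$ if it matches the corresponding bit of $H(y)$, and becomes jammed otherwise.
* In all cases the registers become $g$, and nothing else changes.

A *probe* of $y$ reveals $H(y)$ and whether $y=y^*$. One probe suffices to simulate a call to $\mathrm{submit}$.

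**Lemma 4** *Suppose that a procedure makes at most $Q$ probes, counting calls to $\mathrm{submit}$, and at some point is given $c=H(y)$ for a fresh uniformly random $y$. The probability that it executes a sequence taking the bolts from $c$ to $g$ is at most $3Q2^{-r}$.*

**Proof:** Executing such a sequence probes either $y^*$ or a preimage of $c$. We may generate the experiment by drawing $H,y^*,y,c$ independently and then overwriting $H(y)$ with $c$. Consider the run with the unmodified $H$. It probes $y$, probes $y^*$, or receives the answer $c$, each with probability at most $Q2^{-r}$. If it does none of these, the real run is identical to it and fails. $\square$

We can now state the main result of this section.

**Theorem 1** *The following are equivalent:*

1. *decision trees are PAC-learnable in polynomial time;*
2. *some polynomial learner imitates every macro teacher; and*
3. *some polynomial learner solves from every macro teacher.*

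*The equivalence of 1 and 2 also holds when the operators are given as explicit circuits. Unconditionally, every macro teacher can be imitated in time $(nvL)^{O(\log(nvL))}\,\mathrm{poly}(k,1/\epsilon,1/\delta)$.*

**Proof:** *1 implies 2.* For each time $t<L$ and operator $o$, form a concept learning problem. The instance is the history up to time $t$, with a flag saying that the solution is unfinished. If the solution has finished, the instance is all zeros. The label says whether the next operator is $o$. By Lemma 2, the label is computed by a tree with at most $3n^2vL+1$ leaves. Learn each concept with error $\epsilon/(kL)$ and failure probability $\delta/(kL)$.

The solver halts at $g$ or after $L$ steps. Otherwise it applies the first operator whose hypothesis accepts the current history, and gives up if there is none. It reproduces every example on which all $kL$ hypotheses are correct, so the union bound gives imitation. Using the algorithm of Ehrenfeucht and Haussler gives the unconditional bound.

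*2 implies 3* by definition. Also, 2 implies 1 directly, even for explicit operators. Lemma 3 converts labeled examples of $T$ into examples from a macro teacher for $D_{d,m}$, and the last operator of $f(x(u))$ predicts $T(u)$.

*3 implies 1.* The idea is that a solver can open the lock only by guessing $r$ labels at once. Take $r$ copies of $D_{d,m}$, each with its own operators, and add the lock. Let the operator $\mathrm{stop}_\xi$ of copy $\rho$ reset that copy and write $\xi$ in register $\rho$. Every state is solvable, by entering the password. The domain is serially decomposable whenever the registers precede the bolts.

From $r$ labeled examples $u_1,\dots,u_r$ of $T$, form the problem whose copies hold $x(u_1),\dots,x(u_r)$, whose registers hold $g$, and whose bolts hold $H(T(u_1),\dots,T(u_r))$. Solve the copies in turn as in Lemma 3, and then apply $\mathrm{submit}$.

Order the features copy by copy, each copy as in Lemma 3, followed by the registers and the bolts. Each copy parses as before, the first register receives the segment $\mathrm{submit}$, and all later segments are empty. By Lemma 1, these examples come from a macro teacher.

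Run the assumed learner with $\epsilon=\delta=1/4$, choosing $y^*$ ourselves and sampling $H$ on demand. Then run its solver on a test problem, enforcing its time bound, and execute the answer. The whole experiment makes $Q=\mathrm{poly}(d,m,r)$ probes. Taking $r=d+m+C$ for a suitable constant $C$ ensures that $3Q2^{-r}\le1/16$.

Let $P_i$ be the probability of success when the bolts of the test problem hold

$$H(T(u_1),\dots,T(u_i),\xi_{i+1},\dots,\xi_r),$$

where the $\xi$'s are random bits. The learner's guarantee gives $P_r\ge9/16$, and Lemma 4 gives $P_0\le1/16$.

To predict $T(u)$, choose $i\in\{1,\dots,r\}$ at random and run the experiment for $P_{i-1}$ with $u_i=u$. Answer $\xi_i$ if it succeeds, and $1-\xi_i$ otherwise. The experiment succeeds with probability $P_i$ when $\xi_i$ is right, and hence with probability $2P_{i-1}-P_i$ when it is wrong. For a given $i$, the answer is thus right with probability $1/2+P_i-P_{i-1}$. Averaged over $i$, this is at least $1/2+1/(2r)$.

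Fixing the coins and the other examples gives a polynomial-time hypothesis. Its advantage over $1/2$ is at least $1/(4r)$ with probability at least $1/(2r)$. Repetition and validation therefore give a weak learner for every distribution. Weak learnability implies PAC-learnability (Schapire, 1990). $\square$

Vardi (2026) shows that decision trees are not PAC-learnable in polynomial time under a subexponential hardness assumption for Learning with Errors. Under that assumption, Theorem 1 rules out a polynomial learner for unknown orderings, whatever representation it uses.

### 3.3 Recovering an ordering

Tadepalli and Natarajan asked specifically for a learner that outputs an ordering and a table. A weaker assumption rules this out.

**Theorem 2** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial learner imitates every macro teacher by outputting an ordering and a nonredundant table, even for explicitly given, totally decomposable domains.*

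**Proof:** Given triples $(e_1,e_2,e_3)$ of distinct elements, it is NP-complete to decide whether some ordering puts each $e_2$ between its $e_1$ and $e_3$ (Opatrny, 1979). Take the elements as features. For each triple and each $\xi\in\{0,1\}$, include the two examples

$$(*,\mu,*)\xrightarrow{\mathrm{stop}_\xi} g,\qquad (*,*,*)\to(g,*,*)\to(*,*,g)\to(g,\nu,g)\xrightarrow{\mathrm{stop}_\xi} g.$$

Only the features $e_1,e_2,e_3$ are shown, and the others keep their goal values. Each $*$ is a value used nowhere else. The values $\mu$ and $\nu$ belong to this triple and are shared between $\xi=0$ and $\xi=1$. All operators are constant maps, so the domain is totally decomposable.

The value $\mu$ causes a conflict exactly when $e_2$ comes first among the three features. The value $\nu$ causes one exactly when $e_2$ comes last. No other conflict is possible. By Lemma 1, an ordering has a nonredundant table producing all the examples if and only if it satisfies all the triples.

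Now run the learner on the uniform distribution over the examples, with $\delta=1/2$ and $\epsilon$ below the probability of one example, and check the ordering it outputs. This decides the problem with one-sided error. $\square$

## 4. Learning from arbitrary solutions

We now drop every assumption on how the teacher chooses its solutions. We first give a learning algorithm, and then show that its exponent is optimal up to a constant factor.

### 4.1 A learning algorithm

The Block-learner of Figure 1 divides the features into $b$ blocks and learns macros that solve a whole block at once. If it gets stuck partway through a training problem, it obtains the missing macro by retracing its steps and then following the teacher. This can double the length of the macros from one block to the next. Fewer blocks give shorter solutions, at the price of a larger table.

The learner keeps a directed graph $\Gamma$ of the dependencies it has observed between features. It sorts $\Gamma$ topologically and cuts the resulting order into $b$ blocks of at most $\lceil n/b\rceil$ features. It keeps one table for each length $\ell\le L$. An entry is indexed by a block number $j$ and a value of block $j$. It holds a state with that value and with blocks $1,\dots,j-1$ solved, together with a solution of that state.

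```
procedure Block-learner-update
input an example <x, σ>
begin
    use the table for length |σ|;  y := x;  τ := "";
    for j := 1 through b do
        if there is no entry for (j, block j of y) then
            store <y, Retrace(τ) σ> in that entry;  return "updated";
        let <y', μ> be the entry;
        if μ(y) does not have blocks 1,...,j solved then
            add to Γ a new dependency found from y, y' and μ;
            recompute the blocks;  erase all tables;  return "updated";
        y := μ(y);  τ := τ μ;
    return "solved by τ"
end
```

Figure 1: How the Block-learner processes one example

The learned solver runs the same loop with every table, making no updates, and returns the shortest solution found.

**Theorem 3** *Let $2\le s\le2^n$ and $b=\lfloor\log s\rfloor$. The Block-learner solves with stretch $s$ from every teacher, if*

1. *the domain is reversible; and*
2. *the domain is serially decomposable for some ordering, which need not be known.*

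*Its running time is $v^{\lceil n/b\rceil}\,\mathrm{poly}(n,v,k,s,L,1/\epsilon,1/\delta)$. Given random access to the tables, the solver runs in time $\mathrm{poly}(n,v,k,s,L)$.*

**Proof:** By reversibility, a path can be retraced in no more steps than it took, by trying the $k$ operators at each step.

In the table for length $\ell$, the macros for block $j$ have length at most $2^{j-1}\ell$. Indeed, when such a macro is stored, $|\tau|\le(2^{j-1}-1)\ell$ by induction. An example that causes no update is therefore solved in at most $(2^b-1)|\sigma|\le s|\sigma|$ steps.

We next show how a dependency is found. Let $B$ be the set of features in blocks $1,\dots,j$. The states $y$ and $y'$ agree on $B$, but $\mu(y)$ and $\mu(y')=g$ do not. Running $\mu$ on both gives an operator $o$ and states $z,z'$ that agree on $B$, such that $o(z)$ and $o(z')$ differ in some $e\in B$. Change $z$ into $z'$ one feature at a time. At some step, changing a single feature $e'\notin B$ changes the effect of $o$ on $e$. Add the edge $e'\to e$.

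This edge is new, since $e$ precedes $e'$ in the current order. It points forward in every ordering for which the domain is serially decomposable. Hence $\Gamma$ stays acyclic, and the tables are erased at most $\binom n2$ times.

The total number of updates is thus at most $W=n^2\big((L+1)\,b\,v^{\lceil n/b\rceil}+1\big)$. Let the learner stop after $\lceil\epsilon^{-1}\ln((W+1)/\delta)\rceil$ consecutive examples without an update. A hypothesis whose probability of an update exceeds $\epsilon$ survives that long with probability at most $\delta/(W+1)$. At most $W+1$ hypotheses are tried, and the theorem follows. $\square$

Reversibility is needed for a subexponential bound. Take the lock of Section 3.2 alone, with operators that write the registers. Let the teacher choose $y$ at random, set the bolts to $H(y)$, and open them by entering $y$. Each example can be simulated with one probe. By Lemma 4, solving takes $\Omega(2^{n/2})$ examples and calls.

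### 4.2 A matching lower bound

The doubling in Theorem 3 might seem to be a weakness of that particular algorithm. We show that no algorithm avoids it.

Fix integers $a$ and $b$. Let $Z$ be the set of vectors $z=(z_1,\dots,z_b)$, where each *block* $z_j$ is a bit string of a fixed length of at least $4a$. Let $R_1,\dots,R_b$ be independent uniformly random functions, with $R_j$ taking values of the length of block $j$. For each *letter* $u\in\{0,1\}^a$, define a permutation of $Z$ by

$$\pi_u(z)=\big(z_1\oplus R_1(u),\ z_2\oplus R_2(u,z_1),\ \dots,\ z_b\oplus R_b(u,z_1,\dots,z_{b-1})\big).$$

A *word* is a sequence of these permutations and their inverses. It is *reduced* if no $\pi_u$ is adjacent to $\pi_u^{-1}$.

Each $\pi_u$ also permutes the prefixes $(z_1,\dots,z_j)$. Let $X_j$ be the multigraph on these prefixes with an edge labeled $u$ from each prefix to its image. Thus $X_0$ is one vertex with $2^a$ loops. For $j<b$, the *weight* of the $u$-edge leaving $(z_1,\dots,z_j)$ is $R_{j+1}(u,z_1,\dots,z_j)$. Paths and cycles may use edges in either direction. Loops and pairs of parallel edges count as cycles.

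An *evaluation* computes $\pi_u(z)$ or $\pi_u^{-1}(z)$ for a chosen $u$ and $z$. It touches one edge of each $X_j$. Let $Y_j$ be the subgraph of $X_j$ formed by the edges touched so far. The next lemma says that short cycles cannot be found, although $X_b$ may contain many.

**Lemma 5** *For any adaptive procedure that makes at most $Q$ evaluations, the probability that $Y_b$ contains a cycle shorter than $2^b$ is at most $8bQ^42^{-4a}$.*

**Proof:** Draw each weight when its edge is first touched, processing each evaluation in the order $j=0,1,\dots$. For evaluations in either direction, the edge of $X_j$ and both its ends are determined before its weight is drawn. Call an evaluation *bad at level $j$*, for $j<b$, if it adds to $Y_j$ an edge that completes a cycle shorter than $2^{j+1}$ whose weights have exclusive-or zero.

We claim that as long as no evaluation has been bad, no $Y_j$ has a cycle shorter than $2^j$. This is trivial for $j=0$. Assume it for $j$, and suppose that $Y_{j+1}$ has a cycle shorter than $2^{j+1}$. This cycle spells a word that is reduced, even when read cyclically. Its projection is therefore a closed walk in $Y_j$ that never backtracks.

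If the projection repeats a vertex, it splits into two nonempty closed walks without backtracking. Each contains a cycle, and so has length at least $2^j$, which is impossible. Hence the projection is itself a cycle. Its weights have exclusive-or zero, because block $j+1$ returns to its starting value. The evaluation that added its last edge was therefore bad. This proves the claim.

Now suppose that no earlier evaluation was bad, and that the current one adds an edge $e$ to $Y_j$. We count the cycles through $e$ that are shorter than $2\gamma$, where $\gamma=2^j$. If $j=0$, there is one. Otherwise each such cycle consists of $e$ and a path of at most $2\gamma-2$ old edges between the ends of $e$.

Mark the edges of this path in positions $\gamma/2$, $\gamma$ and $3\gamma/2$, where these exist, and record their directions. Each remaining piece has fewer than $\gamma/2$ edges. Such a piece is determined by its ends, since two different pieces with the same ends would contain an old cycle shorter than $\gamma$. So the marks determine the path, and there are at most $(2Q)^3$ such cycles.

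Each of these cycles uses $e$ once, and its other weights are already fixed. The fresh weight of $e$ cancels them with probability at most $2^{-4a}$. Summing over the cycles, the $b$ levels and the $Q$ evaluations bounds the probability of a first bad evaluation. $\square$

We can now prove the main result of this section.

**Theorem 4** *Let $n$ be sufficiently large and $2\le s\le2^{\sqrt n/3}$. Suppose that a learner, together with one run of its solver, uses at most*

$$\frac1{4n}\,2^{\,n/(4\log s+14)}$$

*examples and operator calls. Then it fails to solve with stretch $s$, for $\epsilon=\delta=1/2$, on some domain and teacher such that*

1. *the domain has $n$ binary features and at most $n$ operators, and is reversible;*
2. *the domain is serially decomposable for an ordering given to the learner;*
3. *every state has a solution of length $O(n^2)$; and*
4. *the teacher is optimal, and $L\le n$.*

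*No limit is placed on the learner's computation or memory.*

**Proof:** The teacher's solution will amount to a single letter out of exponentially many. The solver must either guess that letter or find another route, and another route closes a cycle.

*The domain.* Put $b=\lceil\log s\rceil+2$ and $a=\lfloor n/(4b+2)\rfloor$. Let $h$ be the power of two with $a\le h<2a$. For large $n$ we have $a\ge0.7\sqrt n$.

A state $(c,u,z)$ consists of a counter $c$ modulo $h$, a selector $u\in\{0,1\}^a$, and $z\in Z$. Since $\log h+a+4ab\le n$, the block lengths can be chosen so that there are exactly $n$ bits. The goal is the zero state. The operators are:

* $\mathrm{flip}_i$, which flips bit $i$ of $u$ if $c=0$, and otherwise does nothing;
* $\mathrm{step}$, which replaces $z$ by $\pi_u(z)$ if $c=0$, and in all cases then increments $c$; and
* $\mathrm{back}$, the inverse of $\mathrm{step}$.

Order the counter bits from low to high, then the selector, then the blocks. Conditions 1 and 2 hold.

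While the counter is away from 0, the selector is frozen. If the counter returns to 0 without going around, $z$ is unchanged. If it goes around, which takes at least $h$ steps, $z$ changes by $\pi_u^{\pm1}$. Hence a solution of $(0,0,z)$ of length $\ell$ spells a word of at most $\ell/h$ letters that takes $z$ to $0$.

The teacher chooses $u$ uniformly and presents the problem $(0,0,\pi_u(0))$. Its solution sets the selector to $u$, applies $\mathrm{back}$ $h$ times, and clears the selector. The length is $h+2|u|\le3h\le n$, where $|u|$ is the number of ones in $u$.

*The teacher is optimal with probability $1-o(1)$.* There are at most $2^{3a+4}$ nonempty reduced words of length at most 3. If some letter occurs in such a word an odd number of times, counting inverses, then the first block shows that the word fixes $0$ with probability at most $2^{-4a}$. The only other such words are $\pi_u^{\pm2}$. These fix $0$ only if $R_2(u,0)=R_2(u,R_1(u))$, which has probability at most $2\cdot2^{-4a}$.

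So with probability $1-o(1)$, none of these words fixes $0$. A solution of the teacher's problem then either spells at least three letters, and has length at least $3h$, or spells exactly $\pi_u^{-1}$, and has length at least $h+2|u|$.

*Condition 3 holds with probability $1-o(1)$.* Fix $24n$ distinct letters. Start with $S=\{z\}$, and for each letter $u$ in turn replace $S$ by $S\cup\pi_u(S)$. Each $\pi_u$ is independent of the current $S$ and sends any given point to a uniform point. Hence $\mathbb E|S\cap\pi_u(S)|=|S|^2/|Z|$. While $|S|\le|Z|/2$, Markov's inequality shows that $S$ grows by a factor of at least $5/4$ with probability at least $1/3$.

Since $(5/4)^{4n}>|Z|$, the Chernoff bound shows that the final $S$ covers more than half of $Z$, except with probability $e^{-n}$. With probability at least $1-(2/e)^n$, this holds for every starting point. The sets grown from $z$ and from $0$ then intersect, so a word of at most $48n$ letters takes $z$ to $0$. Each letter costs at most $3h$ operators, and clearing the counter and selector at the start costs at most $2h$.

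*The learner fails.* Draw the functions $R_j$, train the learner, and run its solver on the problem for a fresh letter $u^*$. If the answer has length at most $3sh$, trace the word $\omega$ that it spells, starting from $\pi_{u^*}(0)$. Each example and each operator call costs at most one evaluation, as does the test problem. The trace costs at most $3s$. The budget in the theorem is at most $2^a/(2n)$, and so is $3s+1$. The whole experiment thus makes at most $Q=2^a/n$ evaluations.

We first bound the probability that $\omega$ is traced and contains the letter $u^*$. Observe that

$$\pi_{u^*}(0)=\big(R_1(u^*),\,R_2(u^*,0),\,\dots,\,R_b(u^*,0,\dots,0)\big).$$

We may therefore generate the experiment by drawing the $R_j$, $u^*$ and a uniform $z\in Z$ independently, and overwriting these $b$ entries with the blocks of $z$. Compare this with the run that uses the unmodified functions and the test problem $(0,0,z)$. The two runs agree until the training, the solver or the trace makes an evaluation with the letter $u^*$. The unmodified run is independent of $u^*$, so this happens with probability at most $Q2^{-a}=1/n$.

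Suppose instead that the solver succeeds with stretch $s$ and that $\omega$ does not contain $u^*$. The $u^*$-edge leaving $0$, followed by the trace of $\omega$, is a closed walk in $Y_b$ that uses this edge exactly once. It contains a cycle of length at most $3s+1<2^b$. By Lemma 5, this has probability at most $8b/n^4$.

Averaged over the $R_j$, the probability of success is thus at most $2/n$. It is below $1/4$ for all but a fraction $8/n$ of the choices of the $R_j$, and some such choice also satisfies Conditions 3 and 4. A learner that solves with stretch $s$ for $\epsilon=\delta=1/2$ succeeds with probability at least $1/4$. $\square$

**Corollary 1** *Consider reversible serially decomposable domains with $n$ binary features, $k$ and $L$ polynomial in $n$, and $\epsilon=\delta=1/2$. The worst-case time to learn from an arbitrary teacher and solve one new problem is*

1. *$2^{\Theta(n/\log s)}$ for stretch $s$, whenever $2\le s\le2^{\sqrt n/3}$; and*
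2. *$2^{\Theta(\sqrt n)}$ if the stretch is unrestricted.*

**Proof:** Part 1 combines Theorems 3 and 4. For Part 2, take $s=2^{\sqrt n/3}$ in both theorems, and note that a solver running in time at most $s$ cannot exceed stretch $s$. $\square$

By Condition 3, the domains of Theorem 4 have macro tables with $n$ nonempty macros, each of length $O(n^2)$. If the teacher solves the same problems with such a table, Serial Parsing learns solutions of length $O(n^3)$ from $O(n)$ examples. If the teacher solves them optimally, learning solutions of length $O(n^3)$ takes $2^{\Omega(n/\log n)}$ examples and calls.

### 4.3 Explicit operators

An explanation-based learner can inspect the operators, so Theorem 4 does not apply to it. A standard cryptographic argument shows that inspection is unlikely to restore polynomial time.

We use the following result of Ajtai (1996), as strengthened by Micciancio and Regev (2007). Let $m,\beta,q$ be polynomially bounded in $d$, with $q\ge\beta\sqrt m\,p(d)$ for a certain fixed polynomial $p$. Suppose that an efficient algorithm, given a uniform $A\in\mathbb Z_q^{d\times m}$, finds with non-negligible probability a nonzero integer vector $e$ with $Ae\equiv0\pmod q$ and $\|e\|\le\beta$. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor on all lattices in randomized polynomial time.

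**Theorem 5** *If a polynomial learner solves from every teacher in every explicitly given, reversible, totally decomposable domain, then SIVP has such an approximation.*

**Proof:** Let $q$ be the least product of the first few primes that exceeds $d^C$, for a constant $C$ chosen below. Let $m=3d\lceil\log q\rceil$. The states are the vectors of $\mathbb Z_q^d$, and the features are the residues of their coordinates modulo these primes. The operators add or subtract a column of $A$, and the goal is $0$. The teacher draws $e\in\{0,1\}^m$ uniformly, presents $-Ae$, and solves it by adding the columns selected by $e$.

For large $d$, all of $n,v,k,L$ are at most $d^2$. So with $\epsilon=\delta=1/2$, the solver runs in time $d^c$, where $c$ does not depend on $C$. On a fresh problem $-Ae$, with probability at least $1/4$ it returns a solution. The net column counts $e'$ of this solution satisfy $Ae'\equiv Ae$ and $\|e'\|\le d^c$.

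The solver sees $e$ only through $Ae$, so $e'=e$ with probability at most $q^d2^{-m}=o(1)$. Otherwise $e-e'$ is the required vector, with $\beta=d^c+d$. Choose $C$ large enough that $q\ge\beta\sqrt m\,p(d)$. $\square$

## 5. Discussion and Related Work

The closest earlier result is Theorem 4 of Tadepalli and Natarajan (1996), which assumes both a macro teacher and a known ordering. Tadepalli's (1991) Batch Parsing chooses the ordering one feature at a time, but can be forced to backtrack. Theorem 2 shows that this difficulty is inherent. Bylander (1992) proved hardness results for recognizing serial decomposability. The hardness in Theorem 2 has a different source, since its domains are decomposable for every ordering. We know of no earlier subexponential learner for unknown orderings.

Treating imitation as prediction of the next action is standard; see Khardon (1999). The new ingredients of Theorem 1 are Lemmas 2 and 3, which identify the relevant concept class as decision trees over histories. The step from a distinguisher to a predictor is due to Yao (1982). The step from consistency to learning in Theorem 2 is due to Pitt and Valiant (1988).

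The Block-learner adapts known ideas. Storing the residue of a partly solved problem is the sifting procedure of Sims (1970) for permutation groups, whose use in planning was studied by Fiat et al. (1989). The balance between block size and repeated doubling is that of Blum, Kalai, and Wasserman (2003) and Wagner (2002). The stopping rule is Angluin's (1988). Theorem 3 shows that these ideas work with opaque operators and an unknown ordering. Theorem 4, our main contribution, shows that in this setting the resulting tradeoff is optimal among all algorithms, up to a constant factor in the exponent.

The fact that a graph has only polynomially many nearly shortest cycles is known (Subramanian, 1995). Fenner, Gurjar, and Thierauf (2016) used it, with successive weight functions, to double the girth in rounds in their matching algorithm. Lemma 5 applies this idea to the part of a tower of random covering graphs that an adaptive algorithm has explored. Theorem 5 is the usual passage from collision resistance to one-wayness for Ajtai's function, and we claim only its interpretation as a statement about speedup learning.

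Joshi et al. (2025) and Hanneke et al. (2026) study learning from demonstrations when many answers are correct. Their concern is sample complexity when the set of correct answers is unknown. Our learner can check any solution by executing it, and its difficulty is to find one. Since Theorem 4 allows arbitrary operator calls, it also covers learners that generate their own training data with a simulator, in the manner of Agostinelli et al. (2019). The success of such systems cannot follow from reversibility, decomposability and short solutions alone.

## 6. Future Work

The exponents in Theorems 3 and 4 differ by a factor that tends to 4 as $s$ grows. We have not determined the exact constant.

The hard distributions in Theorems 1, 2 and 4 are far from uniform. It remains open whether a macro teacher with an unknown ordering can be imitated in polynomial time in reversible domains under the uniform distribution on solvable states.

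Finally, the proof that solving is as hard as imitation in Theorem 1 uses opaque operators. We do not know whether this equivalence holds unconditionally for explicit ones.

## 7. Conclusions

We determined what each of the two assumptions behind Serial Parsing is worth. Withholding the ordering makes speedup learning exactly as hard as learning decision trees. Allowing arbitrary solutions makes stretch $s$ cost $2^{\Theta(n/\log s)}$ in reversible domains, even when those solutions are optimal. The structure of a domain can thus guarantee that an efficient solver exists, while the way the teacher chooses its solutions decides whether that solver can be learned efficiently.
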